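# Exact kernel conditions for the convergence of bounded entropy-like proximal sequences in quasi-convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the interior proximal method with a second-order homogeneous distance for minimizing a proper lower semicontinuous quasi-convex function over $\mathbb R^n_+$. The iterates are positive and the proximal parameters are arbitrary positive numbers. For $n\ge4$ and a kernel $\phi$ in the standard class, we prove that all bounded sequences of the method have finite length if and only if $|\phi'(t)|/(t+1/t)$ is bounded. When $\phi''$ is Lipschitz near $1$, all bounded sequences converge if and only if either this condition holds or $\phi'(t)\ge\frac12\phi''(1)(t-1/t)$ for all $t>0$. For the kernels considered by Pan and Chen we also remove the boundedness assumption: if a minimizer exists, any positive quadratic regularization gives finite length. Without regularization this remains true for parameters bounded away from zero. With vanishing parameters, however, the iterates can tend to infinity in $\mathbb R^6$ even though the minimizer is unique, which disproves a published convergence statement.

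**Keywords** Proximal-like method · Entropy-like distance · Quasi-convex programming · Finite length

## 1 Introduction

The proximal point algorithm of Martinet [9] and Rockafellar [14] obtains $x^{k+1}$ by minimizing $f(x)+\lambda_k\|x-x^k\|^2$. For the problem
$$\min f(x)\quad\text{s.t.}\quad x\ge0,\tag{1}$$
the quadratic term can be replaced by one that also acts as a barrier. Auslender, Teboulle and Ben-Tiba [2] analyzed, for convex $f$, the second-order homogeneous choice
$$d_\phi(x,y)=\sum_{i=1}^n y_i^2\,\phi(x_i/y_i),$$
which leads to the scheme
$$x^0>0,\qquad x^{k+1}\in\operatorname*{argmin}_{x\ge0}\{f(x)+\lambda_kd_\phi(x,x^k)\},\qquad\lambda_k>0.\tag{2}$$

Pan and Chen [10] applied (2) to quasi-convex problems with a nonempty bounded solution set, using the kernels
$$\phi(t)=\mu\varphi(t)+\frac\nu2(t-1)^2,\qquad\mu>0,\ \nu\ge0.\tag{3}$$
Their Propositions 4.4 and 4.5 assert convergence for arbitrary $\lambda_k$ in two cases. The first, called IPM, has $\nu=0$ and $\varphi\in\Phi_1$. The second, called RIPM, has $\nu\ge\mu\varphi''(1)$ and $\varphi\in\Phi_2$. The classes $\Phi_1\subseteq\Phi_2\subseteq\Phi$ are recalled in Sect. 3.

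Later work on quasi-convex problems covers Bregman distances [7,15], general proximal distances [12] and inexact steps [11]. It relies on a Fejér-type inequality, of the kind formalized by the induced proximal distances of [1]. Recent results for nonconvex Bregman methods [4] use a Kurdyka–Łojasiewicz property instead. For the Euclidean distance, finite length of bounded proximal sequences of convex functions follows from the theory of self-contracted curves [5,8]. These results give sufficient conditions. They do not determine the kernels for which (2) converges.

Our purpose is to determine these kernels. Put
$$\Phi_L=\Big\{\phi\in\Phi:\ \sup_{t>0}\frac{|\phi'(t)|}{t+1/t}<\infty\Big\},\qquad
\Phi_F=\Big\{\phi\in\Phi:\ \phi'(t)\ge\frac{\phi''(1)}2\Big(t-\frac1t\Big)\ \ \forall t>0\Big\}.$$
We prove the following for positive sequences satisfying (2), where $f$ ranges over proper lower semicontinuous quasi-convex functions whose domain meets the positive orthant.

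1. Let $n\ge4$ and $\phi\in\Phi$. All bounded sequences have finite length if and only if $\phi\in\Phi_L$. If $\phi''$ is Lipschitz near $1$, all bounded sequences converge if and only if $\phi\in\Phi_L\cup\Phi_F$ (Theorem 5.5).
2. Let $\phi$ be given by (3) with $\varphi\in\Phi_2$, and let (1) have a solution. Every sequence has finite length if $\nu>0$ or $\inf_k\lambda_k>0$ (Proposition 4.4).
3. For every IPM kernel there are a Lipschitz quasi-convex function on $\mathbb R^6$ with a unique minimizer, and parameters $\lambda_k\to0$, for which $\|x^k\|\to\infty$ (Proposition 5.6). Thus [10, Proposition 4.4] is false as stated.

The necessity statements concern arbitrary parameters, and all our counterexamples have $\lambda_k\to0$.

Section 2 proves a geometric inequality that takes the place of Fejér monotonicity. Section 3 studies $d_\phi$. Section 4 contains the convergence results, and Sect. 5 their converses.

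We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\mathbb R^n_{++}$ for the interior of $\mathbb R^n_+$. Also $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The Fréchet subdifferential is denoted by $\hat\partial$.

## 2 Basic concepts

**Definition 2.1** A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *quasi-convex* if its sublevel sets are convex. A sequence $\{x^k\}$ has *finite length* if $\sum_k\|x^{k+1}-x^k\|<\infty$.

Bounding a length through the convex hulls of a curve is an idea of Manselli and Pucci [8], developed in [5]; see [16] for self-contracted curves in other norms. Our sequences need not be self-contracted, so we use an inequality valid for all finite sequences.

**Lemma 2.2** *For every $n$ and $\varepsilon\in(0,1)$ there is a constant $C(n,\varepsilon)$ such that, for every nonempty closed convex $K\subseteq\mathbb R^n$ and all $p_0,\dots,p_N\in\mathbb R^n$,*
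$$\sum_{k=1}^N\operatorname{dist}\big(p_k,\operatorname{conv}(K\cup\{p_0,\dots,p_{k-1}\})\big)\le\varepsilon\sum_{k=1}^N\|p_k-p_{k-1}\|+C(n,\varepsilon)\max_k\operatorname{dist}(p_k,K).$$

*Proof* Denote the left side by $S$, the length by $L$ and the maximum by $D$. Replacing $K$ by the convex hull of the projections of the $p_k$ onto $K$, we may assume that $K$ is compact. Set
$$A_j=2\cdot24^j\,j!,\qquad\eta_0=\varepsilon,\qquad\eta_j=\eta_{j-1}^{2j+1}/(3A_j),\qquad C(n,\varepsilon)=1/\eta_n.$$
Since $S\le L$, it suffices to prove $S\le\varepsilon L$ when $L>0$ and $D\le\eta_nL$.

*Step 1: support functions.* Parametrize the polygon $p_0p_1\dots p_N$ by arc length as $p:[0,L]\to\mathbb R^n$, with $p(t_k)=p_k$. For $u\in\mathbb B$ put
$$h_t(u)=\max\{\langle u,z\rangle:z\in K\cup p([0,t])\},\qquad\gamma_t(u)=h_t(u)-\langle u,p(t)\rangle\ge0.$$
Both functions are convex in $u$ and $1$-Lipschitz in $t$. For an interval $I=[c,c']$ define
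$$m(I)=\max_{u\in\mathbb B}\big(h_{c'}(u)-h_c(u)\big),\qquad W(I)=\{u\in\mathbb B:\gamma_t(u)\le|I|\ \ \forall t\in I\}.$$
Then $m$ is subadditive, $m(I)\le|I|$, $m([0,L])\le D$, and $S\le\sum_km([t_{k-1},t_k])$. The set $W(I)$ is compact and convex and contains $0$. Moreover, $I\subseteq J$ implies $W(I)\subseteq W(J)$.

If $m(I)>0$, there are a unit vector $u^*$ and $\tau\in I$ with
$$\langle u^*,p(\tau)\rangle=h_{c'}(u^*)=h_c(u^*)+m(I).\tag{4}$$
Here $\gamma_\tau(u^*)=0$, so $u^*\in W(I)$.

*Step 2: partitions.* Call $I$ *$j$-thin* if $W(I)$ lies within distance $\eta_j$ of a linear subspace of dimension $j$. Let $\mathcal P_0$ be the partition of $[0,L]$ into $2^M$ equal intervals. For $1\le j\le n$, consider the members of $\mathcal P_{j-1}$ together with all $j$-thin dyadic intervals that contain one of them. Let $\mathcal P_j$ consist of the maximal intervals of this family.

Each $\mathcal P_j$ is a partition coarser than $\mathcal P_{j-1}$, and $\mathcal P_n=\{[0,L]\}$. If $I\in\mathcal P_j$, $I\ne[0,L]$ and $m(I)>0$, then the dyadic parent of $I$ is not $j$-thin. This follows from maximality when $j\ge1$, and from $u^*\in W(I)$ when $j=0$.

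*Step 3: comparison of consecutive partitions.* We claim that, for $j\ge1$ and $J=[a,b]\in\mathcal P_j$,
$$\sum_{I\in\mathcal P_{j-1},\,I\subseteq J}\frac{m(I)^{j+1}}{|I|^j}\le A_j\eta_{j-1}^{-j}\big(m(J)+2\eta_j|J|\big).\tag{5}$$
This is clear if $J\in\mathcal P_{j-1}$. Otherwise $J$ is $j$-thin, so there is an orthogonal projection $P$ of rank $j$ with $\|u-Pu\|\le\eta_j$ on $W(J)$. For $e\in PW(J)$ and $t\in J$ put
$$\alpha(e)=\min\{\gamma_a(u):u\in W(J),\ Pu=e\},$$
$$F_t(e)=\max\Big\{\alpha(e),\ \max_{a\le s\le t}\big[\langle e,p(s)-p(a)\rangle+\eta_j(s-a)\big]\Big\}.$$
This function is convex in $e$ and nondecreasing in $t$, and $F_a=\alpha$. If $u$ attains $\alpha(e)$, the bracket is at most $h_b(u)-\langle u,p(a)\rangle+2\eta_j|J|$. Hence
$$F_b(e)-F_a(e)\le m(J)+2\eta_j|J|.\tag{6}$$

Take $I=[c,c']$ from the sum in (5) with $m(I)>0$, and let $I'\subseteq J$ be its parent. Choose $u^*,\tau$ as in (4), and set $r=m(I)/(6|I|)\le1/6$. Every $v\in W(I')$ satisfies
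$$\langle v,p(\tau)\rangle-h_c(v)\ge-\gamma_\tau(v)\ge-2|I|.$$
By convexity, $u=(1-r)u^*+rv$ belongs to $W(J)$ and satisfies $\langle u,p(\tau)\rangle\ge h_c(u)+m(I)/2$. For $e=Pu$ and $a\le s\le c$ we obtain
$$\langle e,p(\tau)-p(s)\rangle+\eta_j(\tau-s)\ge\langle u,p(\tau)-p(s)\rangle\ge\gamma_s(u)+m(I)/2.$$
Since $\gamma_s(u)\ge0$ and $\gamma_a(u)\ge\alpha(e)$, it follows that
$$F_{c'}(e)-F_c(e)\ge m(I)/2\qquad\text{for all }e\in(1-r)Pu^*+rPW(I').\tag{7}$$

The interval $I'$ is not $(j-1)$-thin, and $\eta_j\le\eta_{j-1}/2$. We can therefore choose $j$ vectors in $PW(I')$, each at distance more than $\eta_{j-1}/2$ from the span of the preceding ones. The simplex they form with $0$ shows that $PW(I')$ has $j$-dimensional volume at least $(\eta_{j-1}/2)^j/j!$. The volume of $PW(J)$ is at most $2^j$. Integrating (7), summing over $I$ and using (6) gives (5).

*Step 4: conclusion.* Let $\omega_j=L^{-1}\sum_{I\in\mathcal P_j}m(I)$. Jensen's inequality and (5) give
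$$\omega_{j-1}^{j+1}\le A_j\eta_{j-1}^{-j}(\omega_j+2\eta_j).$$
Thus $\omega_j\le\eta_j$ implies $\omega_{j-1}\le\eta_{j-1}$. As $\omega_n\le D/L\le\eta_n$, we get $\omega_0\le\varepsilon$. At most $N$ members of $\mathcal P_0$ contain some $t_k$ in their interior, so $S\le\varepsilon L+NL2^{-M}$. Let $M\to\infty$. □

## 3 Distance-like function $d_\phi$ and its properties

As in [2,10], $\Phi$ consists of the closed proper convex functions $\phi$ with $\operatorname{dom}\phi\subseteq[0,\infty)$ such that

(i) $\phi$ is twice continuously differentiable on $(0,\infty)$;

(ii) $\phi$ is strictly convex on its domain;

(iii) $\phi'(t)\to-\infty$ as $t\downarrow0$;

(iv) $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$.

The class $\Phi_2$ consists of those $\varphi\in\Phi$ with $\varphi''(1)(1-1/t)\le\varphi'(t)\le\varphi''(1)(t-1)$ for all $t>0$. The class $\Phi_1$ is defined in the same way with $\ln t$ in place of $t-1$. Every kernel (3) with $\varphi\in\Phi_2$ belongs to $\Phi_L$.

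From now on $\theta=\phi''(1)$, and $g(x,y)$ is the gradient of $d_\phi(\cdot,y)$ at $x$, so that $g_i(x,y)=y_i\phi'(x_i/y_i)$.

**Lemma 3.1** *Let $\phi\in\Phi_L$. There is $C\ge1$ such that the following hold for all $x,y\in\mathbb R^n_{++}$ and $g=g(x,y)$.*

(a) *For each $i$,*
$$C^{-1}\frac{y_i}{x_i}(x_i-y_i)\le g_i\le C(x_i-y_i)\quad\text{if }x_i\ge y_i,$$
$$C^{-1}(y_i-x_i)\le-g_i\le C\frac{y_i}{x_i}(y_i-x_i)\quad\text{if }x_i\le y_i.$$

(b) *If $z\in\mathbb R^n_+$ and $\langle g,z-x\rangle\ge0$, then $\max_i(y_i-x_i)_+\le2C\sqrt n\,\|z-y\|$.*

*Proof* (a) For ratios $t=x_i/y_i$ near $1$, use $\phi'(t)\sim\theta(t-1)$. Away from $1$, the lower bounds hold because $|\phi'|$ is bounded away from zero, and the upper bounds hold because $\phi\in\Phi_L$.

(b) Put $\delta=\|z-y\|$ and $\ell=\max_i(y_i-x_i)_+$. A term $g_i(z_i-x_i)$ is positive only if $x_i$ lies between $y_i$ and $z_i$. If $y_i<x_i<z_i$, the term is at most $C\delta^2$. If $z_i<x_i<y_i$, then $-g_i\le C(\delta+\delta^2/x_i)$ and $x_i-z_i\le\min\{\delta,x_i\}$, so the term is at most $2C\delta^2$.

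There is nothing to prove if $\ell\le2\delta$. Otherwise, an index attaining $\ell$ gives a term at most $-\ell^2/(2C)$. The sum of all terms is non-negative, so $\ell^2/(2C)\le2Cn\delta^2$. □

To describe $\Phi_F$, define for $\zeta\ge0$ and $a,b>0$
$$E_\zeta(a,b)=b\phi'(a/b)(\zeta-a)-\frac\theta2\big[(b-\zeta)^2-(a-\zeta)^2\big].\tag{8}$$
With $r(t)=\phi'(t)-\theta(t-1)$, this equals
$$E_\zeta(a,b)=b\,r(a/b)(\zeta-a)-\frac\theta2(a-b)^2.\tag{9}$$
By (8), $\phi\in\Phi_F$ if and only if $E_0\le0$ everywhere. The next lemma is a local form of the three-point inequality in [2, Lemma 3.4]. It needs no upper bound on the growth of $\phi$.

**Lemma 3.2** *Let $\phi\in\Phi_F$ with $\phi''$ Lipschitz near $1$, and let $z\in\mathbb R^n_+$. There is $\rho>0$ such that $\|x-z\|\le\|y-z\|$ whenever $x,y\in\mathbb R^n_{++}$, $\|y-z\|\le\rho$ and $\langle g(x,y),z-x\rangle\ge0$.*

*Proof* Consider any sequence of pairs $(x,y)$ satisfying the last inequality, with $y\to z$. If $z_i=0$, then $g_i(z_i-x_i)\le\theta y_i^2/2$ because $E_0\le0$. If $z_i>0$, this term is positive only when $x_i$ lies between $y_i$ and $z_i$. Thus every term has upper limit at most zero. Their sum is non-negative, so every term tends to zero.

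When $z_i>0$, strict monotonicity of $\phi'$ now forces $x_i\to z_i$. Since $r(t)=O((t-1)^2)$ near $1$, (9) gives
$$E_{z_i}(x_i,y_i)\le(o(1)-\theta/2)(x_i-y_i)^2.$$
Hence eventually $E_{z_i}(x_i,y_i)\le0$ for all $i$. Summing (8) gives $\|x-z\|\le\|y-z\|$. The sequence of pairs was arbitrary, so $\rho$ exists. □

**Lemma 3.3** *If $\phi\in\Phi\setminus\Phi_F$, there is a periodic sequence $\pi_s\in(0,1/2]$ such that the numbers $G_s=-\pi_s\pi_{s+1}\phi'(\pi_{s+1}/\pi_s)$ have positive mean over a period.*

*Proof* By homogeneity there is $t$ with $E_0(t,1)>0$. Go from $1$ to $t$ in one step, and return to $1$ in $q$ equal steps. The quadratic terms in (8) telescope, so $\sum_sG_s=\sum_sE_0(\pi_{s+1},\pi_s)$ over this cycle. By (9), each return step contributes $o(1/q)$, uniformly. The sum is therefore positive for large $q$. Finally, rescale the cycle into $(0,1/2]$. □

## 4 Interior proximal-like methods

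Let $\phi\in\Phi$, and let $f$ be proper, lower semicontinuous and quasi-convex. We always assume (A1) below, and we assume (A2) only where stated.

(A1) $\operatorname{dom}f\cap\mathbb R^n_{++}\ne\emptyset$.

(A2) The solution set $\mathcal X^*$ of (1) is nonempty.

A *proximal sequence* is a sequence in $\mathbb R^n_{++}$ satisfying (2). Under (A2), each subproblem is lower semicontinuous and coercive, so it has a solution. Its solutions are positive if $\phi(0)=+\infty$, and also, by (iii), if $f$ is locally Lipschitz. In general a solution may lie on the boundary, which is why positivity is part of the definition.

For any positive sequence we write $g^k=g(x^{k+1},x^k)$. For a proximal sequence we put
$$U=\{z\ge0:f(z)\le\inf_kf(x^k)\}.$$

**Lemma 4.1** *Every proximal sequence satisfies $f(x^{k+1})+\lambda_kd_\phi(x^{k+1},x^k)\le f(x^k)$. The set $U$ is closed and convex, and it contains $\mathcal X^*$ and all cluster points. Moreover,*
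$$\langle g^k,z-x^{k+1}\rangle\ge0\qquad\forall z\in\operatorname{conv}\big(U\cup\{x^m:m>k\}\big).\tag{10}$$

*Proof* Comparing $x^{k+1}$ with $x^k$ in (2) gives the descent inequality. The assertions on $U$ then follow from quasi-convexity and lower semicontinuity. The point $x^{k+1}$ minimizes $d_\phi(\cdot,x^k)$ over the convex set $\{z\ge0:f(z)\le f(x^{k+1})\}$. This set contains $U$ and all later iterates, so the first-order condition gives (10). □

For a proximal sequence with $U\neq\emptyset$ define
$$\ell_k=\max_i(x_i^k-x_i^{k+1})_+,\quad\Lambda_N=\sum_{k<N}\ell_k,\quad L_N=\sum_{k<N}\|x^{k+1}-x^k\|,\quad D_N=\max_{k\le N}\operatorname{dist}(x^k,U).$$

**Lemma 4.2** *Let $\phi\in\Phi_L$ and $U\ne\emptyset$. For every $\varepsilon>0$ there is $C_\varepsilon$, independent of $N$, such that*
$$L_N\le\|x^N\|_1+2n\Lambda_N,\qquad\Lambda_N\le\varepsilon\|x^N\|_1+C_\varepsilon D_N.$$

*Proof* The first inequality follows by summing $|a|=a+2a_-$ over all coordinate increments. By (10) and Lemma 3.1(b),
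$$\ell_k\le2C\sqrt n\,\operatorname{dist}\big(x^k,\operatorname{conv}(U\cup\{x^{k+1},\dots,x^N\})\big).$$
Lemma 2.2, with $K=U$ and $p_k=x^{N-k}$, therefore gives
$$\Lambda_N\le2C\sqrt n\,\big(\varepsilon'L_N+C(n,\varepsilon')D_N\big)\qquad\forall\varepsilon'\in(0,1).$$
Insert the first inequality and take $\varepsilon'$ small. □

**Proposition 4.3** *Let $\{x^k\}$ be a bounded proximal sequence.*

(a) *If $\phi\in\Phi_L$, it has finite length.*

(b) *If $\phi\in\Phi_F$ and $\phi''$ is Lipschitz near $1$, it converges.*

*Proof* Let $z$ be a cluster point, so that $z\in U$. Part (a) follows from Lemma 4.2. In case (b), some iterate lies within the radius $\rho$ of Lemma 3.2. By (10), $\|x^k-z\|$ is nonincreasing from then on, and hence tends to zero. □

We next give conditions under which boundedness is automatic.

**Proposition 4.4** *Suppose that* (A2) *holds and $\phi\in\Phi_L$. A proximal sequence is bounded, and hence has finite length, in each of the following cases:*

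(a) $\liminf_{t\to\infty}\phi'(t)/t>0$;

(b) *$\phi'(t)\le\theta(t-1)$ for all $t>0$, and $\inf_k\lambda_k>0$.*

*For a kernel* (3) *with $\varphi\in\Phi_2$, case* (a) *applies if $\nu>0$, and case* (b) *applies if $\inf_k\lambda_k>0$.*

*Proof* Suppose that $R_N=\max_{k\le N}\|x^k\|_\infty\to\infty$, and fix $z\in U$. Let $e$ be a limit of $x^k/\|x^k\|$ along a subsequence with $\|x^k\|\to\infty$. Each closed convex set $\{x\ge0:f(x)\le f(x^j)\}$ contains $z$ and a tail of the sequence. Taking limits of convex combinations gives
$$z+se\in U\qquad\forall s\ge0.\tag{11}$$
Consequently $\operatorname{dist}(x^k,U)=o(\|x^k\|)$ as $\|x^k\|\to\infty$, and so $D_N=o(R_N)$. Lemma 4.2 yields $\Lambda_N=o(R_N)$ and $L_N=O(R_N)$.

For $k<N$, (10) and Lemma 3.1(a) give
$$\sum_i(g_i^k)_+x_i^{k+1}\le\sum_i(g_i^k)_+z_i+\sum_i(g_i^k)_-x_i^{k+1}\le C\|z\|\,\|x^{k+1}-x^k\|+CnR_N\ell_k.$$
Therefore
$$T_N:=\sum_{k<N}\sum_i(g_i^k)_+x_i^{k+1}=o(R_N^2).\tag{12}$$

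(a) There is $c>0$ with $\phi'(t)\ge c(t-1)$ for $t\ge1$. Hence
$$(g_i^k)_+x_i^{k+1}\ge\frac c2\big[(x_i^{k+1})^2-(x_i^k)^2\big]_+.$$
This gives $T_N\ge\frac c2(R_N^2-R_0^2)$, contrary to (12).

(b) We first show that $R_{k+1}/R_k$ is unbounded. Suppose it is at most $Q$. Take a large $k_0$ with $\|x^{k_0}\|_\infty=R_{k_0}=:R$. Let $k_{j+1}$ be the first index $k$ with $R_k\ge2R_{k_j}$, and put $N=k_n$. Then $R_N\le(2Q)^nR$.

Two of the $n+1$ vectors $x^{k_0},\dots,x^{k_n}$ attain their largest entry in the same coordinate $i$. Between those two times, this coordinate increases by at least $R$. It also stays above $R/2$, because $\Lambda_N=o(R)$. By Lemma 3.1(a),
$$(g_i^k)_+x_i^{k+1}\ge C^{-1}x_i^k(x_i^{k+1}-x_i^k)_+.$$
Thus $T_N\ge R^2/(2C)$, which contradicts (12) for large $k_0$.

Along a subsequence we therefore have $\|x^{k+1}\|\to\infty$, $\|x^{k+1}\|/\|x^k\|\to\infty$ and $x^{k+1}/\|x^{k+1}\|\to e\ge0$. By (10) and (11), $\langle g^l,e\rangle\ge0$ for every $l$. Since $g^l\le\theta(x^{l+1}-x^l)$ componentwise, $\langle e,x^l\rangle\ge\langle e,x^0\rangle>0$ for every $l$.

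Along a further subsequence there is thus an index $i$ with $e_i>0$ and $x_i^k\ge c>0$. Then $x_i^{k+1}/x_i^k\to\infty$, and
$$d_\phi(x^{k+1},x^k)\ge c^2\phi(x_i^{k+1}/x_i^k)\to\infty.$$
But Lemma 4.1 and (A2) give $\sum_{k\ge1}\lambda_kd_\phi(x^{k+1},x^k)<\infty$. This contradicts $\inf_k\lambda_k>0$. □

It remains to identify the limit. Since $x^{k+1}>0$, the vector $s^{k+1}=-\lambda_kg^k$ belongs to $\hat\partial f(x^{k+1})$. Its Karush–Kuhn–Tucker residual is
$$\kappa_k=\max_i\max\{-s_i^{k+1},\ |s_i^{k+1}|\,x_i^{k+1}\}.$$

**Proposition 4.5** *Let $\phi\in\Phi_L$, and let $\{x^k\}$ be a bounded proximal sequence, with limit $\bar x$.*

(a) *We have $\sum_k\kappa_k/\lambda_k<\infty$. In particular, $\kappa_k\to0$ if $\sup_k\lambda_k<\infty$. If $f$ is continuously differentiable and $\sum_k1/\lambda_k=\infty$, then $\bar x$ is a stationary point of* (1).

(b) *If $\liminf_k\lambda_k=0$, then $f(\bar x)\le\inf_{x>0}f(x)$. If in addition $f$ is continuous or $\phi(0)<\infty$, then $\bar x\in\mathcal X^*$.*

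*Proof* (a) Lemma 3.1(a) and boundedness give $\kappa_k/\lambda_k=O(\|x^{k+1}-x^k\|)$, which is summable. If $\sum_k1/\lambda_k=\infty$, then $\liminf_k\kappa_k=0$. For continuously differentiable $f$, this yields $\nabla f(\bar x)\ge0$ and $\bar x_i(\nabla f(\bar x))_i=0$ for all $i$.

(b) As in [10], we use $f(\bar x)\le f(x^{k+1})\le f(x)+\lambda_kd_\phi(x,x^k)$. Since $\phi(t)=O(t^2)$ as $t\to\infty$, the sequence $d_\phi(x,x^k)$ is bounded for each $x>0$. If $\phi(0)<\infty$, it is bounded for each $x\ge0$. Pass to a subsequence with $\lambda_k\to0$. □

Some additional condition is needed for optimality in (b). If $\phi(0)=\infty$, $n=1$, and $f$ equals $1$ on $(0,\infty)$ and $0$ elsewhere, every proximal sequence is constant and not optimal.

## 5 Sharpness of the conditions

Our counterexamples prescribe the iterates first and construct the objective afterwards, in the spirit of Bolte and Pauwels [3]. The objective is a supremum of affine functions, as in the classical construction of [13, Sect. 24].

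Call a sequence in $\mathbb R^n_{++}$ *separated* if there are numbers $\delta_k>0$ with
$$\langle g^k,z-x^{k+1}\rangle\ge\delta_k\tag{13}$$
for all $z\in\{x^m:m\ge k+2\}$.

**Lemma 5.1** *Let $\{x^k\}$ be separated, and let $M_k\ge\max_{m\le k+1}\langle g^k,x^{k+1}-x^m\rangle$. Suppose that the numbers $\lambda_k>0$ satisfy*
$$\lambda_k(\delta_k+M_k)\le\lambda_{k-1}\delta_{k-1}\quad(k\ge1),\qquad\sup_k\lambda_k\|g^k\|<\infty.\tag{14}$$
*Then*
$$f_0(x)=\sup_k\lambda_k\big[\delta_k-\langle g^k,x-x^{k+1}\rangle\big]_+$$
*is convex and Lipschitz, and $f_0(x^{k+1})=\lambda_k\delta_k$. For $f=f_0$, the point $x^{k+1}$ is the unique solution of the $k$th subproblem in* (2).

*Proof* At $x^{k+1}$, the terms with index $l<k$ vanish by (13). The terms with $l>k$ are at most $\lambda_l(\delta_l+M_l)\le\lambda_k\delta_k$. Hence $f_0(x^{k+1})=\lambda_k\delta_k$ and $-\lambda_kg^k\in\partial f_0(x^{k+1})$. This is the optimality condition of the strictly convex subproblem. The Lipschitz property follows from (14). □

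Parameters $\lambda_k\to0$ satisfying (14) can always be chosen recursively. If $\|x^k\|\le R$ for all $k$, replacing $f_0$ by $\max\{f_0,\|\cdot\|-R\}$ preserves the above values and subgradients. Thus every bounded separated sequence is a proximal sequence of a coercive, convex, Lipschitz function.

A kernel lies outside $\Phi_L$ if $\phi'$ is too large near $0$ or near $\infty$. We treat these cases in turn.

**Lemma 5.2** *If $\phi\in\Phi$ and $t|\phi'(t)|$ is unbounded on $(0,1)$, there is a bounded, separated, divergent sequence in $\mathbb R^2_{++}$.*

*Proof* Write $x^k=(u_k,v_k)$, and let $u_k$ alternate between $1$ and $2$. Then $|g_1^k|\le M$ for some $M>0$. Put $v_0=1$ and $v_{k+1}=t_kv_k$, where $t_k\in(0,1/2]$ satisfies $v_k^2t_k|\phi'(t_k)|\ge4M$. For $m\ge k+2$ we have $v_m\le v_{k+1}/2$, so
$$\langle g^k,x^m-x^{k+1}\rangle\ge-M+v_k|\phi'(t_k)|\,v_{k+1}/2\ge M.\qquad\square$$

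In the second case we first build finite paths that satisfy (13) only for $z$ in a prescribed limit set. An extra coordinate will then enforce (13) for later iterates.

Let $T=\{1\}$ or $T=[1,2]$, and put $\Omega=T\times\{0\}\times\{1\}$. For $\varepsilon\in(0,1)$, an *$\varepsilon$-path* is a finite sequence $y^s=(u_s,p_s,w_s)\in\mathbb R^3_{++}$, $0\le s\le N$, with $N\ge1$, such that

(P1) $y^0=(1,\varepsilon^2,1+3\varepsilon)$ and $u_N=1$;

(P2) $\operatorname{dist}(u_s,T)\le\varepsilon$, $p_s\le\varepsilon^2$ and $1<w_s\le1+2\varepsilon$ for $s\ge1$;

(P3) $\langle g(y^{s+1},y^s),z-y^{s+1}\rangle>0$ for all $z\in\Omega$ and $s<N$.

**Lemma 5.3** *Let $\phi\in\Phi$. The following hold for all sufficiently small $\varepsilon$.*

(a) *For $T=\{1\}$ there is an $\varepsilon$-path of length at least $1$.*

(b) *If $\phi\notin\Phi_F$, then for $T=[1,2]$ there is an $\varepsilon$-path on which $u_s$ takes the value $2$.*

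*Proof* (a) Keep $p_s=\varepsilon^2$ and take $y^1=(1,\varepsilon^2,1+2\varepsilon)$. This first step satisfies (P3). Then make $H$ steps, with $H$ even, in which $w$ decreases by $\varepsilon/H$ and $u$ alternates between $1$ and $1+1/H$. In these steps the expression in (P3) is at least $c\varepsilon^2/H-C/H^2$, with constants $c,C>0$. Take $H$ large.

(b) Take $\pi_s$ and $G_s$ from Lemma 3.3, and let $\bar G>0$ be the mean of $G_s$. Choose a periodic sequence $b_s$ with $\theta(b_{s+1}-b_s)=G_s-\bar G$. For $s\ge1$ put
$$p_s=\varepsilon^2\pi_s,\qquad w_s=1+\varepsilon+\varepsilon^3b_s.$$
Let $u_1=1$. For small $\varepsilon$, the first step moves $p$ towards $0$ and $w$ towards $1$ without reaching them, so it satisfies (P3).

For $s\ge1$, the coordinate $p$ contributes $\varepsilon^4G_s$ to (P3). The coordinate $w$ contributes $-\varepsilon^4(G_s-\bar G)+o(\varepsilon^4)$, uniformly in $s$ by periodicity. The sum is at least $\varepsilon^4\bar G/2$ for small $\varepsilon$. Now let $u$ move from $1$ to $2$ and back in steps of size $1/H$. Its contribution is $O(1/H)$, so (P3) holds for large $H$. □

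**Lemma 5.4** *Let $\phi\in\Phi$ with $\phi'(t)/t$ unbounded on $[1,\infty)$. Fix $T$, and suppose that an $\varepsilon$-path is given for every small $\varepsilon$. Then there is a bounded separated sequence in $\mathbb R^4_{++}$ whose first three coordinates run through infinitely many of these paths.*

*Proof* *Step 1: adding a coordinate to one path.* Let $3\delta>0$ be a lower bound for the expressions in (P3). Let $M$ bound all the numbers $|\langle g(y^{s+1},y^s),y^m-y^{s+1}\rangle|$, and put $Q=2+M/\delta$. Take any $v_N>0$ so small that $v_N^2\phi'(t)/t<\delta$ on $[1,Q]$.

Working backwards, unboundedness and continuity provide $t_s>Q$ with $v_{s+1}^2\phi'(t_s)/t_s=\delta$, and we set $v_s=v_{s+1}/t_s$. For the step from $(y^s,v_s)$ to $(y^{s+1},v_{s+1})$, the fourth component of $g$ equals $\delta/v_{s+1}$. At a point $z=(y,v)$, the left side of (13) is therefore
$$\langle g(y^{s+1},y^s),y-y^{s+1}\rangle+\delta(v/v_{s+1}-1).\tag{15}$$
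For $z=(y^m,v_m)$ with $m\ge s+2$, this is at least $-M+\delta(Q-1)=\delta$. There is also $\beta>0$, depending only on the path, such that (15) is at least $\delta$ whenever $\operatorname{dist}(y,\Omega)\le\beta$ and $v\ge0$.

*Step 2: joining paths.* Start with one lifted path whose fourth coordinates are at most $1$. Suppose that the latest lifted path ends at $(1,p,w,v')$ and has constant $\beta$. Choose $\varepsilon$ so small that
$$6\varepsilon\le\beta,\qquad\varepsilon^2<p,\qquad1+4\varepsilon<w.$$
Lift the given $\varepsilon$-path with all fourth coordinates at most $\min\{v',\varepsilon^2/8\}$, and call the initial one $v''$.

Join the two paths as follows. First make one step to $(1,\varepsilon^2,1+4\varepsilon,v')$. Then follow the segment to $(1,\varepsilon^2,1+3\varepsilon,v'')$ in $H$ equal steps. Take $H$ so large that, on this segment, each component of $g$ lies between $\theta/2$ and $2\theta$ times the corresponding displacement. Repeating the construction gives a bounded infinite sequence.

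*Step 3: separation.* All points after a given path have their first three coordinates within its $\beta$ of $\Omega$. Step 1 thus gives (13) for every step inside a path.

For the single joining step, only the $p$- and $w$-components of $g$ are nonzero, and both are negative. All subsequent points have $p\le\varepsilon^2$ and $w\le1+4\varepsilon-\varepsilon/H$. Hence (13) holds.

For a step on the segment, only $g_w$ and $g_v$ are nonzero, with $g_w\le-\theta\varepsilon/(2H)$ and $-2\theta/H\le g_v<0$. The finitely many later points of the segment give positive values in (13). Every point after the segment has $w\le1+2\varepsilon$ and $v\le\varepsilon^2/8$, so it gives at least
$$\frac{\theta\varepsilon^2}{2H}-\frac{\theta\varepsilon^2}{4H}>0.\qquad\square$$

We can now state the main result.

**Theorem 5.5** *Let $\phi\in\Phi$ and $n\ge4$. Consider all proximal sequences, for all proper lower semicontinuous quasi-convex $f$ on $\mathbb R^n$ satisfying* (A1) *and all positive parameters.*

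(a) *Every bounded proximal sequence has finite length if and only if $\phi\in\Phi_L$.*

(b) *Suppose that $\phi''$ is Lipschitz near $1$. Every bounded proximal sequence converges if and only if $\phi\in\Phi_L\cup\Phi_F$.*

*Sufficiency holds in every dimension. When a condition fails, there is a counterexample with $\lambda_k\to0$ and with $f$ coercive, convex and Lipschitz.*

*Proof* Sufficiency is Proposition 4.3. Let $\phi\notin\Phi_L$. If $t|\phi'(t)|$ is unbounded on $(0,1)$, Lemma 5.2 gives a bounded, separated, divergent sequence. Otherwise $\phi'(t)/t$ is unbounded on $[1,\infty)$. Lemmas 5.3(a) and 5.4 then give a bounded separated sequence of infinite length. If also $\phi\notin\Phi_F$, Lemmas 5.3(b) and 5.4 give one whose first coordinate takes each of the values $1$ and $2$ infinitely often. Append constant coordinates to reach dimension $n$, and apply Lemma 5.1 and the remark following it. □

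As an illustration, consider
$$\phi(t)=\mu(t-1-\ln t)+\frac\nu2(t-1)^2+\frac\xi4(t-1)^4,\qquad\mu>0,\ \ \nu,\xi\ge0.$$
A direct computation gives
$$t\phi'(t)-\frac\theta2(t^2-1)=(t-1)^2\Big[\frac{\nu-\mu}2+\xi t(t-1)\Big].$$
If $\xi=0$, bounded proximal sequences converge for every $\nu\ge0$. If $\xi>0$ and $n\ge4$, they all converge exactly when $\nu\ge\mu+\xi/2$, and even then some have infinite length. The inverse barrier $t+1/t-2$ lies in neither class, whatever quadratic term is added to it.

Finally, we show that the condition on $\lambda_k$ in Proposition 4.4(b) cannot be dropped.

**Proposition 5.6** *Let $\phi\in\Phi$ satisfy $\phi'(t)=O(\ln t)$ as $t\to\infty$, as every IPM kernel does. There are a Lipschitz quasi-convex function $f$ on $\mathbb R^6$ with a unique minimizer, which is positive, parameters $\lambda_k\to0$, and a proximal sequence such that*
$$\|x^k\|\to\infty,\qquad f(x^k)\ge\min f+1\quad\forall k.$$
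*Each subproblem has a unique solution. The same sequence is also a proximal sequence of a convex Lipschitz function satisfying* (A2).

*Proof* Put $\rho_j=2^{(5/4)^j}$, $\sigma_j=\rho_j^{0.96}$ and $\tau_j=\rho_j^{0.9}$. Divide the six coordinates into three blocks of two, numbered modulo $3$. For $j\in\{k-2,k-1,k\}$, let block $j$ of $x^k$ be
$$\big(\rho_j+(k-j)\tau_j,\ \ 2^{j-k}\sigma_j\big).$$
We start the sequence at a sufficiently large index. Below, $c,C>0$ are independent of $k$ and of that index. Let $z^*=(2,\dots,2)$ and $B=z^*+\mathbb B$.

*Step 1: separation.* In the step from $x^k$ to $x^{k+1}$, block $k-2$ increases to $(\rho_{k+1},\sigma_{k+1})$. Its two components of $g^k$ are positive and $O(\rho_{k-2}\ln\rho_k)$. Its contribution to $\langle g^k,x^{k+1}\rangle$ is therefore
$$O(\rho_{k-2}\rho_{k+1}\ln\rho_k)=O(\rho_k^{1.89}\ln\rho_k)=o(\sigma_k^2).$$
So this block contributes at least $-o(\sigma_k^2)$ to $\langle g^k,z-x^{k+1}\rangle$, uniformly in $z\ge0$.

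For $j\in\{k-1,k\}$, block $j$ of $g^k$ has the form $(\alpha,-\beta)$, with $c\tau_j\le\alpha\le C\tau_j$ and $c\sigma_j\le\beta\le C\sigma_j$. Let $(a,b)$ and $(a',b')$ be the corresponding blocks of $x^{k+1}$ and $z$. The contribution of this block is
$$\alpha(a'-a)+\beta(b-b'),\tag{16}$$
where $b\ge\sigma_j/4$ and $\alpha a=O(\rho_j^{1.9})=o(\sigma_j^2)$. For $z\in B\cup\{x^m:m\ge k+2\}$ there are two cases.

*Case (1)* $z\in B$, or $j=k$ and $z=x^{k+2}$. Then $b'\le b/2$, so (16) is at least $c\sigma_j^2$.

*Case (2)* In all other situations, $a'\ge\rho_i$ and $b'\le\sigma_i$ for some $i\ge j+3$. Since $\rho_i\ge\rho_j^{1.95}$,
$$\frac{\sigma_j\sigma_i}{\tau_j\rho_i}=\rho_j^{0.06}\rho_i^{-0.04}\le\rho_j^{-0.018}.$$
Hence (16) is at least $c\tau_j\rho_i\ge c\sigma_j^2$.

After decreasing $c$, inequality (13) thus holds with $\delta_k=c\sigma_k^2$, both for the later iterates and for all $z\in B$.

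*Step 2: the convex function.* The positive components of $g^k$ contribute $o(\sigma_k^2)$ to $\langle g^k,x^{k+1}\rangle$. The negative components are $O(\sigma_k)$, and the corresponding entries of $x^m$, $m\le k+1$, are at most $\sigma_k$. We may therefore take $M_k=C\sigma_k^2$. Also $\|g^k\|=O(\sigma_k)$.

With $A=1+C/c$, the parameters $\lambda_k=A^{-k}\sigma_k^{-2}$ satisfy (14). Lemma 5.1 gives a convex Lipschitz function $f_0\ge0$ that generates $\{x^k\}$. It vanishes on $B$, so it satisfies (A2).

*Step 3: the quasi-convex function.* Put
$$f(x)=f_0(x)+\min\{1,\|x-z^*\|\}.$$
The sublevel set of $f$ at height $h$ is $z^*+h\mathbb B$ for $0\le h<1$, and it is $\{f_0\le h-1\}$ for $h\ge1$. Thus $f$ is quasi-convex, with unique minimizer $z^*$ and minimum $0$.

Outside $B$ we have $f=f_0+1$, so $x^{k+1}$ is the unique minimizer of the $k$th subproblem on $\mathbb R^6_+\setminus B$. By convexity, $d_\phi(x^{k+1},x^k)\le\langle g^k,x^{k+1}-x^k\rangle\le M_k$. The value at $x^{k+1}$ is therefore at most $1+\lambda_k(\delta_k+M_k)\le2$. On $B$, the objective of the subproblem is at least
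$$\lambda_k\rho_k^2\,\phi(1/2)=\phi(1/2)A^{-k}\rho_k^{0.08},$$
which tends to infinity. With a large starting index, $x^{k+1}$ is thus the unique global solution for every $k$. Clearly $\|x^k\|\to\infty$ and $f(x^k)\ge1$. □

This example satisfies all the hypotheses of [10, Proposition 4.4]. It contradicts both the convergence assertion and part (b) of that proposition. The gap is in the proof of [10, Lemma 3.4(a)], where the weights of a sum are replaced by their maximum although the summands may be negative. The argument for RIPM does not use that step.

Propositions 4.4 and 5.6 together give the exact amount of regularization required.

**Corollary 5.7** *Let $n\ge6$, and let $\phi$ be given by* (3) *with $\varphi\in\Phi_1$. All proximal sequences converge, for all proper lower semicontinuous quasi-convex $f$ satisfying* (A1)–(A2) *and all positive parameters, if and only if $\nu>0$.*

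## 6 Conclusions

For $n\ge4$, arbitrary parameters and kernels whose second derivative is Lipschitz near $1$, all bounded proximal sequences converge in exactly two situations. In $\Phi_L$ they have finite length, and in $\Phi_F$ they approach each cluster point monotonically once they are close to it. Boundedness is a separate matter. For the kernels (3) with $\varphi\in\Phi_1$, solvable problems and $n\ge6$, the condition $\nu\ge\mu\varphi''(1)$ can be lowered to $\nu>0$ and no further.

We have not classified the kernels for parameters bounded away from zero, or for smooth objectives. We also do not know whether the dimensions $4$ and $6$ are the smallest possible.
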